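# A Short Convergence Proof for Nonconvex Estimation of Latent Variable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Xu, Ma and Gu (2017), according to which thresholded gradient descent recovers the sparse and low-rank parts of a precision matrix at a linear rate, up to a squared error of order $(s^*\log d+rd)/n$. The theorem is false as stated. Its hypotheses do not identify the two parts, and with a large sparsity budget the algorithm can stall even for a well-behaved model. We prove a corrected theorem, in which the low-rank part is not spiky and both the sparse part and its iterates have a limited number of nonzero entries per row. It keeps the original initialization radius, the form of the step sizes and contraction factor, and the statistical rate. The proof consists of three short lemmas and one Gaussian tail bound. It also covers the unmodified algorithm in a restricted range of parameters.

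## 1 Introduction

In a $d$-dimensional Gaussian graphical model $N(0,\Sigma^*)$, conditional independence is read from the zeros of the precision matrix $\Omega^*=(\Sigma^*)^{-1}$. Unobserved variables destroy these zeros. The latent variable Gaussian graphical model (LVGGM) of Chandrasekaran et al. (2012) therefore writes $\Omega^*=S^*+L^*$, where $S^*$ has $s^*$ nonzero entries and $L^*$ has rank $r$.

To estimate both parts from $n$ samples, Xu et al. (2017) factor the low-rank part as $ZZ^\top$ and run gradient descent on the negative log-likelihood, thresholding $S$ after each step. Their Theorem 4.5 asserts local linear convergence up to a squared error of order $(s^*\log d+rd)/n$.

That statement cannot be proved at its printed strength, because it is false. Changing one row of $Z$ changes at most $2d-1$ entries of $ZZ^\top$, and a sparse matrix can absorb the change. This produces counterexamples both to identifiability and to convergence (Proposition 4.4).

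In this paper we remove the obstruction by limiting the number of nonzero entries in each row, and give a short proof of the resulting theorem. The original argument treats $S$ and $Z$ separately and then has to control their interaction through the Hessian. We expand one weighted squared error for the pair instead. The two gradient terms add up to an inner product with the total error $\Omega-\Omega^*$, plus a second-order remainder, so no Hessian cross term appears. The likelihood enters through one resolvent identity, and identifiability through one application of the Cauchy–Schwarz inequality. We never need to control the row norms of the iterates $Z$.

Section 2 discusses earlier work, Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The proof of the main theorem occupies Appendices A.1, B and C.

**Notation** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral norm, Frobenius norm and largest absolute entry of $A$ are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\infty,\infty}$. Its $i$-th row is $A_{i\cdot}$. For a set $J$ of positions, $A_J$ agrees with $A$ on $J$ and vanishes elsewhere. The letters $C,C',C_1,\dots,C_5$ denote positive absolute constants.

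## 2 Related Work

Convex estimators for the LVGGM have been analyzed under conditions on how the Fisher information couples sparse and low-rank directions (Chandrasekaran et al., 2012; Meng et al., 2014; Peng and Shen, 2026). The need for sparsity within rows goes back to Chandrasekaran et al. (2011). Agarwal et al. (2012) showed that a spikiness bound alone leaves an error that does not vanish with the noise. Our first counterexample is an instance of this known phenomenon.

Among nonconvex methods, Yi et al. (2016) introduced row and column truncation for robust PCA. The work closest to ours is Zhang et al. (2018) and Na et al. (2021). Both combine that truncation with global thresholding and measure progress by a weighted sum of the two errors, and we borrow both devices. Both also project the factors onto an incoherent set. Zhang et al. (2018) require the mixed second derivative of the loss to be close to the identity, which eigenvalue bounds on $\Sigma^*$ do not ensure here. Na et al. (2021) treat a quadratic loss and transfer incoherence through the covariance matrices, at the cost of their $\ell_1$ operator norms. For robust PCA, Tong et al. (2021) avoid the projection by a second induction on the row norms of the iterates. Our proof needs none of these steps.

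Several other ingredients are standard. Aligning factors by a rotation, and the algebra in (A.1), are familiar from factored gradient descent (Chen and Wainwright, 2015; Tu et al., 2016) and appear in Xu et al. (2017). Lemma A.1 is a local form of rank-sparsity incoherence (Chandrasekaran et al., 2011); Yi et al. (2016) and Chai and Fan (2024) prove related bounds for two incoherent matrices. Lemma A.3 adapts the counting argument for thresholding with an enlarged budget (Jain et al., 2014; Li et al., 2016). We prove the forms that we use.

## 3 The Estimator and Algorithm

### 3.1 Latent Variable GGMs

We observe independent $X_1,\dots,X_n\sim N(0,\Sigma^*)$ in dimension $d\ge2$, with
$$\Omega^*=S^*+L^*,\qquad L^*=Z^*Z^{*\top},\qquad Z^*\in\mathbb R^{d\times r}.$$
The symmetric matrix $S^*$ has $s^*\ge1$ nonzero entries, at most $k^*$ of them in any row. The matrix $L^*$ has rank $r$, and its extreme nonzero eigenvalues are $\sigma_{\min}\le\sigma_{\max}$. The plus sign follows Xu et al. (2017). Marginalizing latent variables actually gives a minus sign, which we cover at the end of Appendix A.1.

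### 3.2 The Estimator

Let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. The objective, to be minimized over sparse $S$ and arbitrary $Z\in\mathbb R^{d\times r}$, is
$$q_n(S,Z)=\operatorname{tr}\big[\widehat\Sigma(S+ZZ^\top)\big]-\log\det(S+ZZ^\top).$$
With $G=\widehat\Sigma-(S+ZZ^\top)^{-1}$, its gradients in $S$ and $Z$ are $G$ and $2GZ$.

### 3.3 The Algorithm

Fix integers $s<d^2$ and $k\le d$. For a symmetric matrix $Y$, let $\theta_0$ be the $(s+1)$-th largest magnitude among all entries. Let $\theta_i$ be the $(k+1)$-th largest magnitude in row $i$, with $\theta_i=0$ if $k=d$. The operator $\mathcal{HT}_{s,k}$ retains $Y_{ij}$ when
$$|Y_{ij}|>\max\{\theta_0,\theta_i,\theta_j\},$$
and replaces it by zero otherwise. Its output is symmetric, with at most $s$ nonzero entries in total and at most $k$ in each row.

> **Algorithm 1** Thresholded Gradient Descent
>
> **Input:** $\widehat\Sigma$, initial point $(S^{(0)},Z^{(0)})$, step sizes $\eta,\eta'$, budgets $s,k$.
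>
> For $t=0,1,2,\dots$:
> 1. $G^{(t)}=\widehat\Sigma-(S^{(t)}+Z^{(t)}Z^{(t)\top})^{-1}$;
> 2. $S^{(t+1)}=\mathcal{HT}_{s,k}(S^{(t)}-\eta G^{(t)})$;
> 3. $Z^{(t+1)}=Z^{(t)}-2\eta'G^{(t)}Z^{(t)}$.

The case $k=d$ is the algorithm of Xu et al. (2017), with ties at the threshold discarded to preserve symmetry.

## 4 Main Theory

We first give the assumptions and the published statement, and then its refutation and correction.

**Assumption 4.1.** The eigenvalues of $\Sigma^*$ lie in $[1/\nu,\nu]$, and $\sigma_{\max}\le\nu$.

We have added the normalization $\sigma_{\max}\le\nu$, which keeps $S+ZZ^\top$ positive definite on the initialization region. It is automatic if $S^*\succeq0$, and can always be arranged by enlarging $\nu$. Note that $\nu\ge1$.

**Assumption 4.2** (Spikiness). $\|L^*\|_{\infty,\infty}\le\alpha^*/d$.

Xu et al. (2017) make this assumption too, but use it only for initialization.

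Let $\operatorname{dist}(Z,Z^*)=\min_U\|Z-Z^*U\|_F$, where $U$ ranges over orthogonal $r\times r$ matrices. We call an initial point *admissible* if $S^{(0)}$ is symmetric and
$$\max\big\{\|S^{(0)}-S^*\|_F,\ \operatorname{dist}(Z^{(0)},Z^*)\big\}\le R:=\frac{\sqrt{\sigma_{\min}}}{6.5\,\nu^2}.\tag{4.1}$$
The published radius is a minimum of three terms, and under Assumption 4.1 it equals this $R$. The step sizes in the published proof are
$$\eta=\frac{C_0}{\sigma_{\max}\nu^2},\qquad \eta'=\frac{C_0\sigma_{\min}}{\sigma_{\max}\nu^4},\tag{4.2}$$
with $C_0>0$ small.

**Claim 4.3** (Xu et al., 2017, Theorem 4.5). *Assume the eigenvalue bounds on $\Sigma^*$ and first-order stability, a Lipschitz condition on the population gradient over the region (4.1). Put*
$$\rho_0=\max\Big\{1-\frac{C_1}{\sigma_{\max}\nu^4},\,1-\frac{C_2\sigma_{\min}^2}{\sigma_{\max}\nu^6}\Big\},\qquad
\tau_0=\max\Big\{\frac{C_3\,s^*\log d}{\sigma_{\max}^2\nu^4\,n},\,\frac{C_4\sigma_{\min}^2\,rd}{\sigma_{\max}\nu^6\,n}\Big\}.$$
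*Run Algorithm 1 from a point satisfying (4.1), with $k=d$, step sizes at most (4.2), and $s\ge\big(4(1/(2\sqrt{\rho_0})-1)^2+1\big)s^*$. Then for each $t\ge1$, with probability at least $1-C_5/d$,*
$$\max\big\{\|S^{(t+1)}-S^*\|_F^2,\ \operatorname{dist}^2(Z^{(t+1)},Z^*)\big\}\le\frac{\tau_0}{1-\sqrt{\rho_0}}+\rho_0^{(t+1)/2}R.\tag{4.3}$$

Displays (B.3) and (B.10) of that paper bound the cross terms using $x^\top My\ge\lambda_{\min}(M)\|x\|_2\|y\|_2$ for positive definite $M$. This fails for $y=-x$. The next result shows that the gap cannot be filled.

**Proposition 4.4.** *Let $d$ be sufficiently large. Each of the following failures occurs for arbitrarily large $n$, with Assumption 4.1 and first-order stability in force.*

*(a) There are two models satisfying Assumption 4.2, with the same $\nu,\sigma_{\min},\sigma_{\max},\alpha^*,s^*,r$ and a common admissible initial point, such that no procedure satisfies (4.3) for both.*

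*(b) For every model, if $k=d$ and $s\ge s^*+2d-1$, then Algorithm 1 violates (4.3) from some admissible initial point.*

*(c) Even among models with diagonal $S^*$ and $L^*$ proportional to the all-ones matrix, no procedure attains the dependence on $\nu,\sigma_{\min},\sigma_{\max}$ in (4.3).*

A correct theorem must therefore restrict the model by (a), restrict the thresholding or the initialization by (b), and change the prefactor by (c). Our main result is the following.

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold. Use the step sizes (4.2) with any $0<C_0\le\sigma_{\max}/32$, and put*
$$\gamma=\frac{C_0\sigma_{\min}^2}{54\,\sigma_{\max}\nu^6},\qquad \rho=1-\gamma,\qquad \tau=\frac{C\nu^{10}}{\sigma_{\min}^4}\cdot\frac{s\log d+rd}{n},$$
*where $C$ is a sufficiently large absolute constant. Suppose that $n$ is large enough for $\tau\le1/(21\nu^2)$, and that*
$$s\ge\Big(1+\frac3{\gamma^2}\Big)s^*,\qquad \Big(1+\frac3{\gamma^2}\Big)k^*\le k\le\frac{d\,\sigma_{\min}}{32\alpha^*}.\tag{4.4}$$
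*Then with probability at least $1-2/d$, for every admissible initial point and all $t\ge0$,*
$$\max\big\{\|S^{(t+1)}-S^*\|_F^2,\ \operatorname{dist}^2(Z^{(t+1)},Z^*)\big\}\le\tau+\rho^t\,\frac{R}{3\sqrt{\sigma_{\min}}}.\tag{4.5}$$

**Remark 4.6.** Treat $\nu,\sigma_{\min},\sigma_{\max}$ as constants and take $s$ of order $s^*$, as Xu et al. (2017) do. Then (4.5) is their advertised conclusion: linear convergence to an error of order $\max\{\sqrt{s^*\log d/n},\sqrt{rd/n}\}$. Moreover $1-\rho$ depends on $\nu,\sigma_{\min},\sigma_{\max}$ as $1-\rho_0$ does. For bounded $\alpha^*$, condition (4.4) allows a small constant fraction of each row of $S^*$ to be nonzero.

**Remark 4.7.** The remaining differences from Claim 4.3 are as follows. We state a sample size condition and take equality in (4.2); the published proof does both, although its statement does not. Our bound on $C_0$ depends on $\sigma_{\max}$, and our optimization term has an extra factor $1/(3\sqrt{\sigma_{\min}})$. We also need a larger constant ratio $s/s^*$. We do not claim that this ratio, or the prefactor in $\tau$, is optimal.

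If $\mathcal{HT}_{s,d}(Y)$ has at most $k$ nonzero entries per row, then every $\theta_i\le\theta_0$, so it equals $\mathcal{HT}_{s,k}(Y)$. Theorem 4.5 thus covers the unmodified algorithm until it first produces a denser row, an event the user can observe. In the following range no such check is needed.

**Theorem 4.8.** *Let $s^\circ$ count the entries with $0<|S^*_{ij}|\le1/(2\nu)$. Theorem 4.5 holds for the unmodified algorithm, $k=d$, if (4.4) is replaced by*
$$\frac{s^\circ}{\gamma^2}<s-s^*\le\frac{d\,\sigma_{\min}}{32\alpha^*}-k^*.$$

**Remark 4.9.** For $S^*=I$ and $L^*=\mathbf 1\mathbf 1^\top/d$, the unmodified algorithm satisfies (4.5) when $1\le s-s^*\le d/32-1$. It can stall when $s-s^*\ge2d-1$. In this example the upper limit on $s-s^*$ is therefore of the right order.

## 5 Conclusions

The published guarantee for thresholded gradient descent in the LVGGM fails because one row and column can be traded between the two components. Once this is excluded, the advertised rates follow from a single recursion for the joint error.

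## A Proof of Main Theoretical Results

### A.1 Proof of Theorem 4.5

Set
$$w=\frac\eta{\eta'}=\frac{\nu^2}{\sigma_{\min}},\qquad \bar D=\frac2{9\nu},\qquad m=\frac{d\,\sigma_{\min}}{16\alpha^*},\qquad \|(A,B)\|_w^2=\|A\|_F^2+w\|B\|_F^2.$$
The hypotheses give
$$w\ge\max\{1,\sigma_{\max}\},\qquad \eta\le\frac1{32\nu^2},\qquad \gamma=\frac{\eta\sigma_{\min}^2}{54\nu^4}\le\frac1{1728},\qquad \sqrt\tau\le\bar D.$$

Given $(S,Z)$ with $S$ symmetric, let $\bar Z=Z^*U$ attain $\operatorname{dist}(Z,Z^*)$, and write
$$A=S-S^*,\quad B=Z-\bar Z,\quad D=\|(A,B)\|_w,\quad \Omega=S+ZZ^\top,\quad E=\Omega-\Omega^*.$$
Since $E=A+B\bar Z^\top+ZB^\top$,
$$A+B\bar Z^\top+\bar ZB^\top=E-BB^\top,\qquad A+BZ^\top+ZB^\top=E+BB^\top.\tag{A.1}$$
If $D\le\bar D$, then, using $\|\bar Z\|_2\le\sqrt w$,
$$\|B\|_F\le\frac{2\sqrt{\sigma_{\min}}}{9\nu^2},\qquad \|Z\|_2\le\frac{11}9\sqrt w,\qquad \|E\|_F\le\|A\|_F+\frac{20}9\sqrt w\,\|B\|_F\le\frac52D\le\frac5{9\nu}.\tag{A.2}$$
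In particular, the eigenvalues of $\Omega$ then lie in $[4/(9\nu),\,9\nu/4]$, and the next iterate is well defined.

We use three lemmas, proved in Appendix B. The first says that the two errors cannot cancel.

**Lemma A.1.** *If $D\le\bar D$ and each row of $A$ has at most $m$ nonzero entries, then*
$$\sqrt{\sigma_{\min}}\,\|B\|_F\le\|E\|_F\qquad\text{and}\qquad \sigma_{\min}^2D^2\le3\nu^2\|E\|_F^2.$$

The second describes a noiseless gradient step.

**Lemma A.2.** *Let $D\le\bar D$, $H=\Sigma^*-\Omega^{-1}$ and $P=\|(A-\eta H,\ B-2\eta'HZ)\|_w$. Then $P\le(1+2\gamma)D$. If each row of $A$ has at most $m$ nonzero entries, then $P\le(1-2\gamma)D$.*

The third bounds the cost of thresholding.

**Lemma A.3.** *Let $Y$ be symmetric and $s>s^*$. Let $J$ consist of $\operatorname{supp}(S^*)$ and the positions of $s+1$ largest magnitudes in $Y$, so that $|J|\le2s$. Put $W=(Y-S^*)_J$, and let $\mathcal M$ be the set of positions in $\operatorname{supp}(S^*)$ that $\mathcal{HT}_{s,k}$ discards. Then*
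$$\|\mathcal{HT}_{s,k}(Y)-S^*\|_F\le\|W\|_F+\|Y_{\mathcal M}\|_F,\qquad \theta_0^2\le\frac{\|W\|_F^2}{s-s^*}.$$
*If also $k>k^*$, then*
$$\|Y_{\mathcal M}\|_F^2\le\Big(\frac{s^*}{s-s^*}+\frac{2k^*}{k-k^*}\Big)\|W\|_F^2.$$

*Proof of Theorem 4.5.* The condition on $\tau$ implies $n\ge d$. Put $N=\widehat\Sigma-\Sigma^*$ and work on the event of Lemma C.1. The rest of the argument is deterministic.

Consider one step $(S,Z)\mapsto(S^+,Z^+)$ from a point with $D\le\bar D$, and let $D^+$ be the new error. Here $G=H+N$. Apply Lemma A.3 to $Y=S-\eta G$. By (4.4), $\|Y_{\mathcal M}\|_F\le\gamma\|W\|_F$, so
$$D^+\le(1+\gamma)Q,\qquad\text{where}\quad Q=\|(W,\ Z^+-\bar Z)\|_w.\tag{A.3}$$
We have $W=(A-\eta G)_J$ and $Z^+-\bar Z=B-2\eta'GZ$. The triangle inequality gives $Q\le P+\|(\eta N_J,2\eta'NZ)\|_w$. By (A.2), $\|Z\|_F^2\le3rw/2$, so Lemma C.1 gives
$$\|(\eta N_J,2\eta'NZ)\|_w^2\le\eta^2\big(2s\|N\|_{\infty,\infty}^2+6r\|N\|_2^2\big)\le6C'^2\eta^2\nu^2\,\frac{s\log d+rd}n\le\frac{\gamma^2\tau}4,$$
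provided $C\ge24\cdot54^2C'^2$. Lemma A.2 now yields
$$(1+\gamma)Q\le\gamma\sqrt\tau+\begin{cases}(1+4\gamma)D&\text{always},\\ (1-\gamma)D&\text{if each row of $A$ has at most $m$ nonzero entries.}\end{cases}\tag{A.4}$$

Let $D_t$ be the error of the $t$-th iterate. Admissibility gives $D_0\le\sqrt{2w}\,R=\sqrt2/(6.5\nu)\le0.98\bar D$. By the first case of (A.4), $D_1\le(0.98+5\gamma)\bar D\le\bar D$.

For $t\ge1$, each row of $S^{(t)}-S^*$ has at most $k+k^*\le m$ nonzero entries. By induction, the second case gives
$$D_{t+1}\le\rho D_t+(1-\rho)\sqrt\tau\le\bar D.$$
Convexity of the square gives $D_{t+1}^2\le\rho D_t^2+(1-\rho)\tau$, and hence $D_{t+1}^2\le\tau+\rho^t\bar D^2$ for all $t\ge0$. Since $w\ge1$ and $\bar D^2\le R/(3\sqrt{\sigma_{\min}})$, this proves (4.5). $\square$

For the model $\Omega^*=S^*-Z^*Z^{*\top}$, the algorithm uses $\Omega=S-ZZ^\top$ and $Z^+=Z+2\eta'GZ$. The same proof applies with $A,E,H,N$ replaced by their negatives.

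### A.2 Proof of Theorem 4.8

*Proof.* The preceding induction used (4.4) only to obtain (A.3) and to count the nonzero entries in the rows of $S^+-S^*$. We verify both for $k=d$.

At each step, (A.4) does not depend on (A.3), and it gives $\|W\|_F\le Q\le\bar D$. By Lemma A.3, every $(i,j)\in\mathcal M$ satisfies
$$|S^*_{ij}|\le|W_{ij}|+\theta_0\le2\bar D<\frac1{2\nu}.$$
Hence $|\mathcal M|\le s^\circ$ and $\|Y_{\mathcal M}\|_F^2\le s^\circ\theta_0^2\le\gamma^2\|W\|_F^2$, which gives (A.3).

Moreover $S^+$ retains at least $s^*-s^\circ$ positions of $\operatorname{supp}(S^*)$, so it has at most $s-s^*+s^\circ\le2(s-s^*)$ nonzero entries elsewhere. Each row of $S^+-S^*$ therefore has at most $k^*+2(s-s^*)\le m$ nonzero entries. $\square$

### A.3 Proof of Proposition 4.4

*Proof.* First-order stability follows from Assumption 4.1. Indeed, (A.2) gives $\|\Omega^{-1}\|_2\le9\nu/4$ on the region (4.1). The identity $\Omega_1^{-1}-\Omega_2^{-1}=\Omega_1^{-1}(\Omega_2-\Omega_1)\Omega_2^{-1}$ then shows that the population gradient is Lipschitz there. Below, $d>4C_5$ is fixed, and we use that the right side of (4.3) tends to zero as $t,n\to\infty$.

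(a) Let
$$z_\pm=d^{-1/2}(\pm1,1,\dots,1)^\top,\qquad z_0=\tfrac12(z_++z_-),\qquad \Omega^*=I+z_0z_0^\top,\qquad S_\pm=\Omega^*-z_\pm z_\pm^\top.$$
Both models $(S_\pm,z_\pm)$ have $\nu=2$, $r=\sigma_{\min}=\sigma_{\max}=\alpha^*=1$, $s^*=3d-2$ and $R=1/26$. Also
$$\|z_+-z_-\|_2^2=4/d,\qquad \|S_+-S_-\|_F^2=8(d-1)/d^2.$$
For $d\ge8\cdot26^2$, the point $(S_+,z_+)$ is admissible for both. The data have the same distribution in the two models. If (4.3) held for both, then for large $t,n$ the same output would, with positive probability, lie within $\|S_+-S_-\|_F/3$ of both $S_+$ and $S_-$. This is impossible.

(b) Choose a unit vector $u\in\mathbb R^r$ with $Z^*_{1\cdot}u\ge0$, and put
$$Z'=Z^*+\varepsilon e_1u^\top,\qquad S'=\Omega^*-Z'Z'^\top.$$
This point is admissible for small $\varepsilon>0$. The difference $S'-S^*$ is supported on the first row and column, and its $(1,1)$ entry is nonzero. So $S'\ne S^*$, and $S'$ has at most $s$ nonzero entries.

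When $\widehat\Sigma=\Sigma^*$, the point $(S',Z')$ is fixed by the update. The update is also continuous in $(S,Z,\widehat\Sigma)$ at $(S',Z',\Sigma^*)$, under any rule for ties, because discarded entries of $Y$ have magnitude at most $\theta_0\le\|Y-S'\|_{\infty,\infty}$. Starting from $(S',Z')$, we therefore have $S^{(t+1)}\to S'$ in probability as $n\to\infty$, for each fixed $t$. This contradicts (4.3) once $\rho_0^{(t+1)/2}R<\|S'-S^*\|_F^2$.

(c) For $\lambda\ge1$, take $L^*=\lambda\mathbf 1\mathbf 1^\top/d$ and $\nu=3\lambda$. Let $S^*$ be either $\lambda I$ or $\lambda(I+n^{-1/2}e_1e_1^\top)$. For large $n$ these models share an admissible initial point. In both, $\tau_0/(1-\sqrt{\rho_0})=O(d\log d/n)$, uniformly in $\lambda$.

The Kullback–Leibler divergence of the first sample distribution from the second is $\frac n2(x-\log(1+x))\le\frac14$, where $x=\lambda n^{-1/2}\Sigma^*_{11}\le n^{-1/2}$ is computed in the first model. By Pinsker's inequality, their total variation distance is less than $0.4$. So under one of the models, any estimator of $S^*$ has squared error at least $\lambda^2/(4n)$ with probability at least $0.3$. Taking $\lambda$, then $n$, then $t$ large contradicts (4.3). $\square$

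## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

*Proof.* Put $a=\|A\|_F$, $b=\sqrt{\sigma_{\min}}\|B\|_F$ and $M=B\bar Z^\top+\bar ZB^\top$. For every skew-symmetric $V$, the function $x\mapsto\|Z-\bar Ze^{xV}\|_F^2$ is minimized at $0$, so $\langle\bar Z^\top B,V\rangle=0$. Thus $\bar Z^\top B$ is symmetric, and
$$\|M\|_F^2=2\|B\bar Z^\top\|_F^2+2\|\bar Z^\top B\|_F^2\ge2b^2.$$
The rows of $\bar Z$ satisfy $\|\bar Z_{j\cdot}\|_2^2=L^*_{jj}\le\alpha^*/d$. Applying Cauchy–Schwarz to each row of $A\bar Z$ gives
$$\|A\bar Z\|_F^2\le\frac{m\alpha^*}d\,a^2=\frac{\sigma_{\min}}{16}\,a^2,\qquad\text{so}\qquad|\langle A,M\rangle|=2|\langle A\bar Z,B\rangle|\le\frac{ab}2.$$
By (A.2), $\|BB^\top\|_F\le2b/9$. Together with (A.1), this gives
$$\frac{a^2+3b^2}2\le a^2-ab+2b^2\le\|A+M\|_F^2\le\Big(\|E\|_F+\frac{2b}9\Big)^2.$$
Since $\sqrt{3/2}>11/9$, we get $b\le\|E\|_F$. Substituting back gives $a^2+b^2\le2(11/9)^2\|E\|_F^2\le3\|E\|_F^2$. Finally, $\sigma_{\min}^2D^2=\sigma_{\min}^2a^2+\nu^2b^2\le\nu^2(a^2+b^2)$. $\square$

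### B.2 Proof of Lemma A.2

*Proof.* Let $h=\|(\Omega^*)^{-1/2}E\,\Omega^{-1/2}\|_F$. The identity $H=(\Omega^*)^{-1}E\,\Omega^{-1}$ and the eigenvalue bounds on $\Omega^*$ and $\Omega$ give
$$\langle H,E\rangle=h^2,\qquad \|H\|_F\le\tfrac32\nu h,\qquad \|E\|_F\le\tfrac32\nu h.$$
Expand $P^2$, using $w\eta'=\eta$, the symmetry of $H$, and the second identity in (A.1):
$$P^2=D^2-2\eta\langle H,\,E+BB^\top\rangle+\eta^2\Big(\|H\|_F^2+\frac4w\|HZ\|_F^2\Big).$$
By (A.2) and $\eta\le1/(32\nu^2)$, the last term is at most $7\eta^2\|H\|_F^2\le\eta h^2/2$. Hence
$$P^2\le D^2-\tfrac32\eta h^2+3\eta\nu h\|B\|_F^2.\tag{B.1}$$
Maximize the right side over $h$. Using $\|B\|_F^2\le4\sigma_{\min}/(81\nu^4)$ and $\|B\|_F^2\le D^2/w$, we obtain
$$P^2\le D^2+\tfrac32\eta\nu^2\|B\|_F^4\le(1+4\gamma)D^2.$$

If each row of $A$ has at most $m$ nonzero entries, then (A.2) and Lemma A.1 give $3\nu\|B\|_F^2\le2\|E\|_F/(3\nu)\le h$. So (B.1) and Lemma A.1 give
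$$P^2\le D^2-\frac{\eta h^2}2\le D^2-\frac{2\eta}{9\nu^2}\|E\|_F^2\le\Big(1-\frac{2\eta\sigma_{\min}^2}{27\nu^4}\Big)D^2=(1-4\gamma)D^2.$$
Both claims follow from $\sqrt{1\pm4\gamma}\le1\pm2\gamma$. $\square$

### B.3 Proof of Lemma A.3

*Proof.* Every retained position lies in $J$. The matrix $\mathcal{HT}_{s,k}(Y)-S^*$ equals $W$ on retained positions, equals $W-Y$ on $\mathcal M$, and vanishes elsewhere. This proves the first inequality.

At least $s-s^*$ of the $s+1$ largest entries lie outside $\operatorname{supp}(S^*)$. At these positions $|W_{ij}|=|Y_{ij}|\ge\theta_0$, which proves the second.

If $\theta_i>\theta_0$, then the $k+1$ largest entries of row $i$ lie in $J$, and the same count gives $\theta_i^2\le\|W_{i\cdot}\|_2^2/(k-k^*)$. Thus for $(i,j)\in\mathcal M$,
$$Y_{ij}^2\le\max\{\theta_0,\theta_i,\theta_j\}^2\le\frac{\|W\|_F^2}{s-s^*}+\frac{\|W_{i\cdot}\|_2^2+\|W_{j\cdot}\|_2^2}{k-k^*}.$$
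Sum over $\mathcal M$, which has at most $s^*$ positions in total and at most $k^*$ in each row and column. $\square$

## C Auxiliary Lemma

**Lemma C.1.** *If $n\ge d$, then with probability at least $1-2/d$,*
$$\|\widehat\Sigma-\Sigma^*\|_2\le C'\nu\sqrt{d/n},\qquad \|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}\le C'\nu\sqrt{\log d/n}.$$

*Proof.* We use the following bound (Vershynin, 2010, Corollary 5.35). For $p\le n$ and $u\ge0$, the singular values of an $n\times p$ matrix of independent standard normal entries all lie within $\sqrt p+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

After whitening, this bounds the spectral norm of any fixed $p\times p$ principal submatrix of $\widehat\Sigma-\Sigma^*$ by $\nu(2\delta+\delta^2)$, where $\delta=(\sqrt p+u)/\sqrt n$. Take $u=\sqrt{6\log d}$, so that $\delta$ is bounded by an absolute constant. A union bound over the full matrix and its $2\times2$ principal submatrices finishes the proof. $\square$
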